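# Momentum Gives an Exponential Speed-Up in DC Composite Optimization: Tight Rates for the Subgradient and Heavy-Ball Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust phase retrieval with a nonconvex loss leads to minimizing a DC (difference-of-convex) function composed with a smooth mapping. The known single-loop algorithm for this problem finds DC composite critical points, which need not be stationary for the cost function. We determine how fast subgradient steps, with and without momentum, reach Goldstein $(\delta,\varepsilon)$-stationary points of the cost itself, when its two components are $L$-Lipschitz continuous. With no momentum, or with any fixed momentum coefficient, the worst-case rate after $N$ iterations is $\Theta(L/\log N)$, and no deterministic stepsize rule improves it. There is a threshold when the memory of the momentum reaches order $L^2/\varepsilon^2$. Below it, exponentially many iterations in $L/\varepsilon$ are necessary. Above it, the heavy-ball method with constant parameters needs $O(\delta^{-1}\varepsilon^{-3})$ iterations, with no smoothing, line search or randomization. We prove a matching lower bound for all deterministic black-box algorithms. For $\delta=\varepsilon$, the deterministic black-box complexity of DC optimization is therefore $\Theta(\varepsilon^{-4})$, where the previous upper bound was $O(\varepsilon^{-5})$.

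## I. Introduction

Robust phase retrieval asks for a signal $x^\star\in\mathbb R^d$, up to sign, from measurements $b_i\approx\langle a_i,x^\star\rangle^2$, some of which have been replaced by outliers. Yazawa, Kume and Yamada [1] showed experimentally that the capped and trimmed $\ell_1$ losses tolerate more outliers than the $\ell_1$ loss. Their cost function is $F=(f-g)\circ\mathfrak S$, where $f,g$ are Lipschitz continuous and weakly convex, and $\mathfrak S(x)=(\langle a_i,x\rangle^2-b_i)_{i=1}^n$.

The algorithm of [1] takes gradient steps on a surrogate built from the Moreau envelopes of $f$ and $g$, and it has no inner loop. Its target is a *DC composite critical point*, where $\partial(f\circ\mathfrak S)$ and $\partial(g\circ\mathfrak S)$ intersect. This notion depends on the decomposition. The algorithm can converge, from a half-line of initial points, to a point near which $F$ is affine with nonzero slope (Example II.4).

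We ask whether a single-loop method can reach stationary points of $F$ itself, and how many iterations it needs.

**Problem I.1 (DC composite problem).** Given $x_1\in\mathbb R^d$, minimize
$$F:=P-Q,\qquad P:=f\circ\mathfrak S,\quad Q:=g\circ\mathfrak S,$$
where

- (a) $P$ and $Q$ are $L$-Lipschitz continuous;
- (b) $P$ and $Q$ are $\rho$-weakly convex with $\rho\ge0$, i.e., they become convex after adding $\frac\rho2\|\cdot\|^2$;
- (c) $F(x_1)-\inf F\le\Delta$.

**Remark I.2 (Applicability of Problem I.1).**

(a) Let $f,g$ be $L_0$-Lipschitz and $\eta$-weakly convex. Let $\mathfrak S$ and $\mathrm D\mathfrak S$ be Lipschitz with constants $L_1$ and $L_2$. For $a\in\partial f(\mathfrak S(x))$,
$$P(y)\ge P(x)+\langle \mathrm D\mathfrak S(x)^Ta,\,y-x\rangle-\tfrac12(L_0L_2+\eta L_1^2)\|y-x\|^2, \tag{1}$$
and likewise for $Q$. So we may take $L=L_0L_1$ and $\rho=L_0L_2+\eta L_1^2$.

(b) In phase retrieval, $\mathfrak S$ becomes Lipschitz if $t^2$ is replaced by $2R|t|-R^2$ for $|t|>R$. This preserves $F$ wherever $\max_i|\langle a_i,x\rangle|\le R$. For the capped $\ell_1$ and MCP losses of [1], a sufficiently large $R$ preserves $F$ everywhere.

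(c) Every continuous piecewise affine function that has finitely many pieces and is bounded below is covered, with $\rho=0$. Note that $L$ may be much larger than the Lipschitz constant of $F$.

We study the heavy-ball method with momentum coefficient $1-1/\tau$, and we call $\tau\ge1$ its *memory*. The subgradient method is the case $\tau=1$. Our results are the following.

1. **Short memory gives a logarithmic rate.** For fixed $\tau$, the worst-case rate is $\Theta(L/\log N)$. For $\tau\le(L/(20\varepsilon))^2$, every deterministic stepsize rule needs $2^{\Omega(L/\varepsilon)}$ iterations, already in dimension $O((L/\varepsilon)^5)$ (Theorems III.4 and III.5).
2. **Long memory gives a polynomial rate.** For $\tau=\lceil(48L/\varepsilon)^2\rceil$, the number of iterations is $O(\Delta L^2\delta^{-1}\varepsilon^{-3}+(\rho\Delta+L^2)\varepsilon^{-2})$, also with noisy subgradients (Theorem III.1).
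3. **This rate is optimal** among deterministic algorithms that query values and subgradients of $F$ (Theorem III.7).

**Related works.** The DC algorithms in [1], [3], [4] target critical points. Variable smoothing for weakly convex composite functions goes back to [2].

Goldstein's notion [5] became a complexity measure in [6]. For general Lipschitz functions, randomized algorithms attain $O(\delta^{-1}\varepsilon^{-3})$ [6]–[8], including a momentum method with randomly scaled steps [9]. Deterministic algorithms admit no dimension-free bound on that class [10], [11]. The closest work is by Kong and Lewis [12]. For $\delta=\varepsilon$, their deterministic line-search method needs $O(\varepsilon^{-5})$ queries on DC functions and $O(\varepsilon^{-4})$ on weakly convex functions. The method of [8] was derandomized for weakly convex functions in [13].

On weakly convex functions, the subgradient method has a polynomial rate with or without momentum [14], [15]. Outside that class, asymptotic convergence results hold for definable functions [16], [17]. We know of no earlier dimension-free rate for the unmodified subgradient or heavy-ball method on nonsmooth DC functions.

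Several ingredients are borrowed. Certifying stationarity by a window of subgradients follows [8]. The dyadic factorization in Appendix C is classical (see [19]), and answering every query with the same value follows [10], [11]. Appendix E combines the maximum function of [20], a chain as in [21], and a hidden path in the spirit of [22].

**Notation.** $\|\cdot\|$ is the Euclidean norm, $(\cdot)_+$ is the entrywise positive part, and $\mathbf 1[\cdot]$ is the indicator of a statement. The symbol $\partial$ denotes the Clarke subdifferential, and $\log$ is the natural logarithm.

## II. Preliminary

**Definition II.1 (Goldstein stationarity [5], [6]).** For $\delta>0$, let
$$s_\delta(x):=\operatorname{dist}\Big(0,\ \operatorname{conv}\bigcup_{\|y-x\|\le\delta}\partial F(y)\Big).$$
The point $x$ is *$(\delta,\varepsilon)$-stationary* if $s_\delta(x)\le\varepsilon$.

This depends on $F$ only. As $\delta,\varepsilon\to0$, every cluster point $\bar x$ of such points satisfies $0\in\partial F(\bar x)$. By the next fact, $\bar x$ is then a DC composite critical point for every decomposition.

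**Fact II.2 ([24], [25]).** In Problem I.1, $\partial F(x)\subset\partial P(x)-\partial Q(x)$. Every $p\in\partial P(x)$ satisfies $\|p\|\le L$ and
$$P(y)\ge P(x)+\langle p,y-x\rangle-\tfrac\rho2\|y-x\|^2\quad(y\in\mathbb R^d).$$
The set $\partial P(x)$ is a singleton for almost every $x$. The same holds for $Q$.

**Lemma II.3 (Two-point inequality).** If $p\in\partial P(y)$ and $q\in\partial Q(x)$, then
$$F(y)-F(x)\le\langle p-q,\,y-x\rangle+\rho\|y-x\|^2 .$$

*Proof.* Add the inequalities of Fact II.2 for $P$ at $y$ and for $Q$ at $x$. ∎

**Example II.4 (Variable smoothing can miss stationarity).** Let $d=1$, $\mathfrak S=\mathrm{Id}$, $g(x)=|x|$ and $f(x)=|x|+\frac12|x+2|$. For $x\ge0$, the surrogate of [1] with parameter $\mu$ has derivative $\min\{(x/\mu-1)_+,\frac12\}$.

Take $\mu_k\downarrow0$ with $\sum_k\mu_k=\infty$, and stepsizes $\theta\mu_k$ with $0<\theta\le1$. From any $x_1>0$, the iterates are positive and nonincreasing. A positive limit would contradict $\sum_k\mu_k=\infty$. Hence $x_k\to0$, although $F'(0)=\frac12$.

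## III. Heavy-Ball Algorithm for DC Composite Problem

### A. Polynomial Rate with Long Memory

> **Algorithm 1** (Heavy-ball method [18])
>
> **Input:** $x_1\in\mathbb R^d$, $\gamma>0$, $\tau\ge1$, and $m_0=0$ unless stated otherwise.
>
> **For** $k=1,2,\dots$: take any $G_k\in\partial F(x_k)$ and set
> $$m_k=(1-\tau^{-1})\,m_{k-1}+\tau^{-1}G_k,\qquad x_{k+1}=x_k-\gamma m_k .$$

One step can increase $F$, because it may cross a kink of $P$. However, a Lipschitz convex function has little total curvature along a path that turns slowly, and long memory makes the path turn slowly.

**Theorem III.1 (Polynomial rate).** Consider Problem I.1. Let $\tau\ge2$ be an integer, and suppose that $\|m_0\|\le L/\tau$ and
$$\tau\ge\Big(\frac{48L}{\varepsilon}\Big)^2,\qquad \gamma\le\min\Big\{\frac{\delta}{\tau\varepsilon},\frac1{2\rho}\Big\},\qquad N\ge\max\Big\{2\tau,\frac{576\Delta}{\gamma\varepsilon^2}\Big\}.$$

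(a) At least half of the indices $k\in\{1,\dots,N-\tau\}$ satisfy
$$\chi_k:=\|m_k\|+\|m_{k+\tau}\|+\frac1\tau\sum_{i=1}^{\tau}\|m_{k+i}\|\le\varepsilon .$$
For each such $k$, the point $x_{k+1}$ is $(\delta,\varepsilon)$-stationary.

(b) Suppose that the algorithm uses $G_k+\xi_k$ in place of $G_k$. Conditionally on the past and on $G_k$, let $\xi_k$ have mean zero and second moment at most $L^2$. Then, for a uniformly random $k\in\{1,\dots,N-\tau\}$, the point $x_{k+1}$ is $(\delta,\varepsilon)$-stationary with probability at least $1/2$.

*Proof.* See Appendix A. ∎

For $\varepsilon\le L$, the smallest admissible $\tau$ and the largest admissible $\gamma$ give
$$N=O\Big(\frac{\Delta L^2}{\delta\varepsilon^3}+\frac{\rho\Delta+L^2}{\varepsilon^2}\Big). \tag{2}$$
The test $\chi_k\le\varepsilon$ is a computable stopping rule.

In practice $G_k$ is computed by the chain rule, which can fail at kinks. Momentum also removes this difficulty (compare [23] for the subgradient method).

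**Proposition III.2 (The chain rule suffices).** In the setting of Remark I.2(a), let $a(x)\in\partial f(\mathfrak S(x))$ and $a'(x)\in\partial g(\mathfrak S(x))$ be Borel selections, and put $G(x):=\mathrm D\mathfrak S(x)^T(a(x)-a'(x))$. Run Algorithm 1 with $\tau>1$ and $G_k:=G(x_k)$. For almost every $(x_1,m_0)$, we have $G_k\in\partial F(x_k)$ for all $k$.

*Proof.* See Appendix B. ∎

### B. Logarithmic Rate with Short Memory

**Definition III.3 (Method with memory $\tau$).** A *method with memory $\tau$* generates $x_{i+1}=x_i-\sum_{l\le i}\omega_{il}G_l$, where $G_l\in\partial F(x_l)$ and
$$\omega_{ii}>0,\qquad \omega_{il}\ge0,\qquad \sum_{l\le k}\omega_{il}\le\tau\,\omega_{ik}\quad(k\le i). \tag{3}$$
The coefficients $\omega_{il}$ may be arbitrary deterministic functions of $(x_j,F(x_j),G_j)_{j\le i}$.

This includes Algorithm 1 with adaptively chosen $\gamma_i>0$ and $\tau_i\in[1,\tau]$. Indeed, its coefficients are $\omega_{il}=\gamma_i\tau_l^{-1}\prod_{l<j\le i}(1-\tau_j^{-1})$, and the sum in (3) telescopes to at most $\tau_k\omega_{ik}$. Normalized, Polyak and AdaGrad-norm stepsizes are thus covered.

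**Theorem III.4 (Logarithmic lower bound).** Let $N\ge2$ and $0<\delta<\Delta/(2L)$. For every method with memory $\tau$, there is an instance of Problem I.1, with $\mathfrak S=\mathrm{Id}$ and convex piecewise affine $f,g$, such that
$$s_\delta(x_k)\ \ge\ \frac{L}{4\lceil\log_2N\rceil+10\sqrt\tau}\qquad(1\le k\le N).$$
Its dimension is $O((\log N+\sqrt\tau)^5)$, and $f,g$ are affine near each of these iterates.

*Proof.* See Appendix C. ∎

The proof shows that these iterates are not even approximately DC composite critical. So the smoothing in [1] cannot simply be dropped in favor of subgradient steps.

The next theorem shows that $1/\log N$ is the true rate.

**Theorem III.5 (Logarithmic upper bound).** Consider Problem I.1 and Algorithm 1 with any $\tau\ge1$. Let $M$ be an integer with $2\le M\le N/4$, and let $\delta\ge4\gamma ML$. The average of $s_\delta(x_k)$ over $2M\le k\le N$ is at most
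$$\frac{46L}{\log M}+\sqrt{\frac{2\Delta}{\gamma N}+16L^2M\Big(\rho\gamma+\frac1N\Big)}+4Le^{-M/\tau}.$$

*Proof.* See Appendix D. ∎

**Corollary III.6 (Exact order and threshold).** Let $\rho=0$ and $0<\delta<\Delta/(2L)$, and allow Algorithm 1 any stepsize rule as in Definition III.3.

(a) For fixed $\tau$, the best achievable worst-case value of $\min_{k\le N}s_\delta(x_k)$ is $\Theta(L/\log N)$ as $N\to\infty$.

(b) Let $1\le\tau\le(L/(20\varepsilon))^2$. Every stepsize rule needs at least $2^{L/(8\varepsilon)-1}$ iterates in the worst case to reach a $(\delta,\varepsilon)$-stationary point. A constant stepsize needs at most $e^{O(L/\varepsilon)}\Delta/(\delta L)$.

*Proof.* The lower bounds follow from Theorem III.4, with $N=\lfloor2^{L/(8\varepsilon)-1}\rfloor$ in (b). For the upper bounds, apply Theorem III.5. In (a), take $M=\lceil N^{1/3}\rceil$ and $\gamma=N^{-2/3}$. In (b), take $M=\lceil e^{138L/\varepsilon}\rceil$, $\gamma=\delta/(4ML)$ and $N=\lceil9(2\Delta/\gamma+16L^2M)/\varepsilon^2\rceil$, so that each of the three terms is at most $\varepsilon/3$. ∎

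Comparing (b) with Theorem III.1, multiplying the memory by an absolute constant changes the iteration count from exponential to polynomial.

### C. Optimality among Deterministic Algorithms

A *deterministic black-box algorithm* chooses each query as an arbitrary function of the previous answers. At a query $x$, it receives $F(x)$ and one element of $\partial F(x)$ chosen by the oracle. Its output counts as a query.

**Theorem III.7 (Oracle lower bound).** There is an absolute constant $c>0$ with the following property. Let $\varepsilon\le cL$ and $\delta\varepsilon\le c\Delta$. For every deterministic black-box algorithm, there are an instance of Problem I.1 with $\mathfrak S=\mathrm{Id}$ and $\rho=0$, and an oracle for it, such that none of the first
$$c\,\frac{L^2}{\varepsilon^2}\min\Big\{\frac{\Delta}{\delta\varepsilon},\frac{L^2}{\varepsilon^2}\Big\}$$
queries is $(\delta,\varepsilon)$-stationary.

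*Proof.* See Appendix E. ∎

Under these hypotheses, (2) is optimal for $\rho=0$, up to an absolute constant, whenever $\varepsilon\le\delta L^2/\Delta$. For fixed $L,\Delta,\rho$ and $\delta=\varepsilon\to0$, the complexity is $\Theta(\varepsilon^{-4})$.

## IV. Conclusion

On DC composite problems, subgradient steps reach stationarity of the cost function at the rate $\Theta(L/\log N)$. Momentum with memory of order $L^2/\varepsilon^2$ turns this into the optimal deterministic black-box rate, and substantially shorter memory does not. Theorem III.7 does not cover randomized algorithms, or algorithms with separate access to $f$ and $g$, such as their proximity operators. We leave the complexity in those models open.

## Appendix A: Proof of Theorem III.1

We treat both parts together, with $\xi_k=0$ in (a). Write $G_k=p_k-q_k$ with $p_k\in\partial P(x_k)$ and $q_k\in\partial Q(x_k)$. Put $\kappa:=\tau-1\ge\tau/2$ and $D_k:=m_k-m_{k-1}$.

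Lemma II.3 gives
$$F(x_{k+1})-F(x_k)\le-\gamma\langle G_k,m_k\rangle-\gamma\langle p_{k+1}-p_k,m_k\rangle+\rho\gamma^2\|m_k\|^2 . \tag{4}$$
Since $G_k+\xi_k=m_k+\kappa D_k$,
$$\langle G_k+\xi_k,m_k\rangle=\|m_k\|^2+\frac\kappa2\big(\|m_k\|^2-\|m_{k-1}\|^2+\|D_k\|^2\big).$$
Summation by parts controls the second inner product in (4):
$$-\sum_{k=1}^N\langle p_{k+1}-p_k,m_k\rangle=\sum_{k=1}^N\langle p_k,D_k\rangle+\langle p_1,m_0\rangle-\langle p_{N+1},m_N\rangle .$$

Let $\psi(t):=Lt-\kappa t^2/2$, so that $\psi\le L^2/\tau$. Summing (4), and using $\|p_k\|\le L$ and $\rho\gamma\le1/2$, we obtain
$$\frac12\sum_{k=1}^N\|m_k\|^2\le\frac\Delta\gamma+\sum_{k=1}^N\psi(\|D_k\|)+\psi(\|m_N\|)+L\|m_0\|+\frac\kappa2\|m_0\|^2+\sum_{k=1}^N\langle\xi_k,m_k\rangle .$$
We have $\mathbb E\langle\xi_k,m_k\rangle=\mathbb E\|\xi_k\|^2/\tau\le L^2/\tau$. The right side therefore has expectation at most $\Delta/\gamma+(2N+\frac52)L^2/\tau$. Since $N\ge4$,
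$$\mathbb E\sum_{k=1}^N\|m_k\|^2\le\frac{2\Delta}\gamma+\frac{6NL^2}\tau . \tag{5}$$

Let $\bar\xi_k:=\tau^{-1}\sum_{i=1}^\tau\xi_{k+i}$. Then $\mathbb E\|\bar\xi_k\|\le L/\sqrt\tau$, and
$$\frac1\tau\sum_{i=1}^\tau G_{k+i}=\frac1\tau\sum_{i=1}^\tau m_{k+i}+\frac\kappa\tau(m_{k+\tau}-m_k)-\bar\xi_k .$$
Suppose that $\chi_k+\|\bar\xi_k\|\le\varepsilon$. Then the left side has norm at most $\varepsilon$, and $x_{k+1},\dots,x_{k+\tau}$ lie within $\gamma\tau\varepsilon\le\delta$ of $x_{k+1}$. Hence $s_\delta(x_{k+1})\le\varepsilon$.

Finally, let $k$ be uniform on $\{1,\dots,N-\tau\}$. By (5), $N-\tau\ge N/2$ and the Cauchy–Schwarz inequality,
$$\mathbb E\big(\chi_k+\|\bar\xi_k\|\big)\le3\sqrt{\frac{4\Delta}{\gamma N}+\frac{12L^2}\tau}+\frac L{\sqrt\tau}\le6\sqrt{\frac\Delta{\gamma N}}+\frac{12L}{\sqrt\tau}\le\frac\varepsilon2 .$$
Markov's inequality proves (a) and (b). ∎

## Appendix B: Proof of Proposition III.2

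By (1), $G(x)\in\partial P(x)-\partial Q(x)$. By Fact II.2, outside a null set this difference is a singleton, and it then equals the nonempty set $\partial F(x)$.

One iteration is the composition of the maps
$$(x,m)\mapsto\big(x,(1-\tau^{-1})m+\tau^{-1}G(x)\big),\qquad(x,m)\mapsto(x-\gamma m,m).$$
Since $\tau>1$, Fubini's theorem shows that preimages of null sets under both maps are null. For each $k$, the initial pairs for which $x_k$ lies in the exceptional set thus form a null set. Take the union over $k$. ∎

## Appendix C: Proof of Theorem III.4

**Fact C.1 ([26], with polarization).** Given $J\ge2$ vectors of norm at most $L$ and $\theta\in(0,1)$, some linear map into dimension $O(\theta^{-2}\log J)$ changes each of their inner products, including the squared norms, by at most $\theta L^2$.

Put $S:=\lceil\log_2N\rceil$ and $\varepsilon:=L/(4S+10\sqrt\tau)$.

**Lemma C.2.** In dimension $O((L/\varepsilon)^5)$, there are a unit vector $u$ and vectors $p_k,q_k$ $(1\le k\le N)$ of norm at most $L$ with the following properties. First, $\langle p_k,u\rangle=\varepsilon$ and $\langle q_k,u\rangle=0$. Second, with $G_l:=p_l-q_l$, each $a\in\{p_k,q_k\}$ satisfies
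$$-5\varepsilon^2\le\langle a,G_l\rangle<0\ \ (l<k),\qquad\langle a,G_k\rangle\ge5\tau\varepsilon^2,\qquad\langle a,G_l\rangle>0\ \ (l>k). \tag{6}$$

*Proof.* Take orthonormal vectors $e_I$ indexed by the dyadic intervals $I$ of $\{1,\dots,2^S\}$. Let $t_l:=\sum_{I\ni l}e_I$.

The singleton $\{k\}$ and the siblings of the $S$ proper dyadic intervals containing $k$ partition $\{1,\dots,2^S\}$. Let $r_k$ be the sum of $\pm e_I$ over this partition, with the minus sign exactly for intervals to the left of $k$. Then $\|t_l\|^2=\|r_k\|^2=S+1$, and $\langle r_k,t_l\rangle$ equals $-1$ for $l<k$ and $1$ for $l\ge k$.

With further orthonormal vectors $e'_1,\dots,e'_N$, orthogonal to every $e_I$, put
$$\hat z_l:=\frac{\varepsilon\,t_l}{\sqrt{S+1}}+\varepsilon\sqrt{5\tau}\,e'_l,\qquad\hat q_k:=4\varepsilon\sqrt{S+1}\,r_k+\varepsilon\sqrt{5\tau}\,e'_k .$$
These vectors have norm at most $L$. For $l\ne k$, we have $\langle\hat q_k,\hat z_l\rangle=4\varepsilon^2\operatorname{sign}(l-k)$ and $0\le\langle\hat z_k,\hat z_l\rangle\le\varepsilon^2$. Also, $\langle\hat q_k,\hat z_k\rangle=(4+5\tau)\varepsilon^2$.

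Let $z_l,q_k$ be their images under Fact C.1 with $\theta=\varepsilon^2/(2L^2)$. Add one new coordinate direction $u$, and set $G_k:=z_k+\varepsilon u$ and $p_k:=q_k+G_k$. For $l\ne k$,
$$\big|\langle q_k,G_l\rangle-4\varepsilon^2\operatorname{sign}(l-k)\big|\le\tfrac12\varepsilon^2,\qquad\tfrac12\varepsilon^2\le\langle G_k,G_l\rangle\le\tfrac52\varepsilon^2 .$$
Moreover, $\langle p_k,G_k\rangle\ge\langle q_k,G_k\rangle\ge5\tau\varepsilon^2$. This proves (6).

Finally, $\|G_k\|\le3\varepsilon\sqrt\tau$ and $\|q_k\|\le4\varepsilon(S+1)+3\varepsilon\sqrt\tau$. Hence $p_k$ and $q_k$ have norm at most $L$. ∎

*Proof of Theorem III.4.* Run the method, answering its $l$-th query with the value $0$ and the vector $G_l$. This defines $x_1,\dots,x_N$. We construct a function that gives these answers.

Fix $a\in\{p_k,q_k\}$. For $i<k$, (6) gives $\langle a,x_i-x_{i+1}\rangle<0$. For $i\ge k$, (3) and (6) give
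$$\begin{aligned}\langle a,x_i-x_{i+1}\rangle&\ge5\varepsilon^2\Big(\tau\omega_{ik}-\sum_{l<k}\omega_{il}\Big)+\sum_{k<l\le i}\omega_{il}\langle a,G_l\rangle\\&\ge5\varepsilon^2\omega_{ik}+\sum_{k<l\le i}\omega_{il}\langle a,G_l\rangle>0,\end{aligned}$$
where the last inequality uses $\omega_{ii}>0$. Summing over the steps between $k$ and $j$ yields
$$\langle a,x_j-x_k\rangle<0\qquad(j\ne k). \tag{7}$$

Define the convex $L$-Lipschitz functions
$$g(x):=\max_k\langle q_k,x-x_k\rangle,\qquad f_0(x):=\max_k\langle p_k,x-x_k\rangle,\qquad f:=\max\{f_0,\,g-\Delta\}.$$
By (7), at $x_j$ the maxima defining $g$ and $f_0$ are attained only by $k=j$. Thus $f,g$ are affine near $x_j$, and $F=f-g$ satisfies $F(x_j)=0$ and $\nabla F(x_j)=G_j$. Also, $F\ge-\Delta$. So the method does generate $x_1,\dots,x_N$ on this instance.

Since $2L\delta<\Delta$, we have $f=f_0$ on a neighborhood of the closed $\delta$-ball about each $x_j$. There, every subgradient of $f$ has inner product $\varepsilon$ with $u$, and every subgradient of $g$ is orthogonal to $u$. By Fact II.2, $s_\delta(x_j)\ge\varepsilon$. ∎

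## Appendix D: Proof of Theorem III.5

We apply Lemma II.3 at many time lags simultaneously. The weights are chosen so that the error becomes a discrete Hilbert transform divided by $\log M$.

For finitely supported sequences $(v_k)_{k\in\mathbb Z}$ in $\mathbb R^d$, we use the $\ell^2$ norm and inner product. Let $(Zv)_k:=v_{k-1}$, and define
$$H:=\sum_{i=1}^M\frac1i\ge\log M,\qquad h:=\frac1H\sum_{i=0}^{M-1}\frac{Z^i}{i+1},\qquad B:=h^2=\sum_{i\ge0}a_iZ^i .$$
These operators commute with one another and with their adjoints. We have $\sum_ia_i=1$ and $a_i=0$ for $i\ge2M-1$.

**Lemma D.1.** The sequence $(a_i)$ is nonincreasing. Moreover, $\|h-h^*\|\le6/H$ and $\|(I-Z)h\|\le2/H$.

*Proof.* Partial fractions give
$$a_i=\frac{2\sigma_i}{H^2(i+2)},\qquad\sigma_i:=\sum_{l=\max\{0,\,i-M+1\}}^{\min\{i,\,M-1\}}\frac1{l+1}.$$
For $i<M-1$, we have $\sigma_i\ge1$, so $\sigma_{i+1}=\sigma_i+\frac1{i+2}\le\frac{i+3}{i+2}\sigma_i$. For $i\ge M-1$, we have $\sigma_{i+1}\le\sigma_i$. Hence $(a_i)$ is nonincreasing.

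By Parseval's identity,
$$\|h-h^*\|\le\frac2H\sup_t\Big|\sum_{i=1}^{M-1}\frac{\sin(it)}{i+1}\Big| .$$
All partial sums of $\sum_i\sin(it)/i$ have absolute value less than $2$ [27], and $\sum_i(\frac1i-\frac1{i+1})=1$. So the supremum is at most $3$.

Finally, the absolute values of the coefficients of $(I-Z)h$ sum to $2/H$. ∎

*Proof of Theorem III.5.* Let $v_k:=m_k$ for $1\le k\le N$, and $v_k:=0$ otherwise. Then $\|v_k\|\le2L$. Set $x_k:=x_1$ for $k<1$ and $x_k:=x_{N+1}$ for $k>N+1$, so that $x_{k+1}-x_k=-\gamma v_k$ for all $k\in\mathbb Z$.

For every $k$, choose $p_k\in\partial P(x_k)$ and $q_k\in\partial Q(x_k)$, in such a way that $G_k:=p_k-q_k$ is the algorithm's subgradient for $1\le k\le N$. Put $y:=hv$ and $Y:=\|y\|=\|h^*v\|$.

**Step 1: Summing over lags.** Let $c_j:=a_{j-1}-a_j\ge0$ for $j\ge1$. Then $\sum_jjc_j=1$, and
$$\sum_jc_j(x_k-x_{k-j})=-\gamma(ZBv)_k,\qquad\sum_jc_j(x_{k+j}-x_k)=-\gamma(B^*v)_k .$$
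Apply Lemma II.3 to $(x_k,x_{k+j})$, multiply by $c_j$, and sum over $j\ge1$ and $k\in\mathbb Z$. Only finitely many terms are nonzero. The left sides add up to $F(x_{N+1})-F(x_1)\ge-\Delta$. For the quadratic terms, use $\sum_k\|x_{k+j}-x_k\|^2\le4\gamma^2j^2L^2N$ and $\sum_jj^2c_j\le2M$. This gives
$$\langle G,B^*v\rangle\le\frac\Delta\gamma+\langle p,(B^*-ZB)v\rangle+8\rho\gamma ML^2N . \tag{8}$$

**Step 2: The left side of (8).** The sequence $v+(\tau-1)(I-Z)v$ equals $G_k$ for $1\le k\le N$ and vanishes for $k\le0$. The sequence $B^*v$ vanishes for $k>N$. It has at most $2M$ nonzero terms with $k\le0$, each of norm at most $2L$. Therefore
$$\langle G,B^*v\rangle\ge\langle Bv,v\rangle+(\tau-1)\langle(I-Z)Bv,v\rangle-8L^2M .$$
The middle term is nonnegative, because $(I-Z)B=\sum_jc_j(I-Z^j)$ and $Z$ is an isometry. By Lemma D.1,
$$\langle Bv,v\rangle=\langle hv,h^*v\rangle\ge Y^2-\frac6H\|v\|Y\ge Y^2-\frac{12L\sqrt N}HY .$$

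**Step 3: The right side of (8).** We have
$$(B^*-ZB)v=(h^*-h)(h^*+h)v+(I-Z)hy .$$
By Lemma D.1, this sequence has norm at most $14Y/H$. It has at most $N+4M\le2N$ nonzero terms. Its inner product with $p$ is therefore at most $20L\sqrt N\,Y/H$.

Combining Steps 1–3 gives
$$Y^2\le\frac{32L\sqrt N}HY+\frac\Delta\gamma+8L^2M(1+\rho\gamma N),$$
and hence
$$\frac Y{\sqrt N}\le\frac{32L}H+\sqrt{\frac\Delta{\gamma N}+8L^2M\Big(\rho\gamma+\frac1N\Big)} . \tag{9}$$

**Step 4: Stationarity.** Let $2M\le k\le N$ and $\theta:=(1-1/\tau)^M\le e^{-M/\tau}$. The vector $y_k$ is a convex combination of $m_{k-M+1},\dots,m_k$. Unroll the recursion for each of these through $M$ steps. This gives $y_k=(1-\theta)\bar G+\theta r$, where $\|r\|\le2L$ and $\bar G$ is a convex combination of $G_{k-2M+2},\dots,G_k$.

The corresponding iterates lie within $4\gamma ML\le\delta$ of $x_k$. Hence
$$s_\delta(x_k)\le\|\bar G\|\le\|y_k\|+4L\theta .$$
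There are at least $N/2$ such indices $k$, so the average of $\|y_k\|$ over them is at most $\sqrt2\,Y/\sqrt N$. The claim follows from (9). ∎

## Appendix E: Proof of Theorem III.7

Let $T\ge2$ be even, $1\le K\le T$, $\lambda:=\sqrt T$ and $w:=\lambda^{-1}(1,\dots,1)\in\mathbb R^T$. The variables are blocks $y_1,\dots,y_K\in\mathbb R^T$ and a vector $z\in\mathbb R^K$. The algorithm will have to discover the blocks in order, one coordinate per query. The vector $z$ marks the current block, which lets all blocks share one DC decomposition with a small Lipschitz constant.

Define
$$r_j:=\|(w-y_j)_+\|,\qquad M_j:=\lambda\|(w-y_j)_+\|_\infty,\qquad\nu_j:=\big(\|(-y_j)_+\|-1\big)_+ .$$
These functions are convex and entrywise nonincreasing in $y_j$. They satisfy
$$r_j\le M_j\le\lambda r_j,\qquad\|(-y_j)_+\|\le r_j\le1+\|(-y_j)_+\|\le2+\nu_j .$$
Put $c_j:=\min\{r_j,\frac12\}$. We use the conventions $r_0=0$, $c_{K+1}=\frac12$, $z_0=1$, $z_{K+1}=0$ and $\max\emptyset=0$. For $1\le j\le K$, let
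$$\begin{aligned}
\varphi_j&:=23c_j+11\,|z_j-1+2c_j|+\max\{\min\{r_j,5\},\,20c_{j+1}\}+\nu_j,\\
e_j&:=\max\Big\{r_{j-1},\ \max_i\nu_i-3,\ \max_{i\ne j}\big|z_i-\mathbf 1[i<j]\big|,\ \operatorname{dist}(z_j,[0,1])\Big\},\\
E_j&:=\max\Big\{M_j,\ r_j-2+\max_{i>j}M_i\Big\}+10|z_j|+200\lambda\,(e_j-0.05)_+,
\end{aligned}$$
and set
$$\Phi:=\sum_{j=1}^K\varphi_j+E,\qquad E:=\min\{10\lambda,E_1,\dots,E_K\}.$$
Each $E_j$ is convex, nonnegative and $O(\lambda)$-Lipschitz, and
$$E_j\le10\lambda\ \Longrightarrow\ e_j\le0.1 . \tag{10}$$
Also, $\Phi\ge0$ and $\Phi(0)\le23K$. All implied constants in this appendix are absolute.

**Lemma E.1 (DC decomposition).** The function $\Phi$ is a difference of two convex $O(\lambda)$-Lipschitz functions.

*Proof.* Each $\varphi_j$ is built from $O(1)$-Lipschitz convex functions by a bounded number of sums, differences, maxima and minima. It is therefore a difference of $O(1)$-Lipschitz convex functions of $(y_j,y_{j+1},z_j)$. Terms whose indices have the same parity use disjoint variables. So $\sum_j\varphi_j$ has convex components with Lipschitz constant $O(\sqrt K)=O(\lambda)$.

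For $E$, take a constant $C$ and put
$$\mu_l:=\min\Big\{10\lambda,\min_{|i-l|\le1}E_i\Big\},\qquad\Sigma_l:=10\lambda+\sum_{|i-l|\le1}E_i+C\lambda(z_{l-1}-z_{l+1}),$$
where $1\le i,l\le K$. Both $\Sigma_l$ and $\Sigma_l-\mu_l$ are convex and $O(\lambda)$-Lipschitz, the latter being a maximum of sums with one summand omitted. We claim that, for sufficiently large $C$,
$$E=\max_l\Sigma_l-\max_l(\Sigma_l-\mu_l).$$

If every $E_j\ge10\lambda$, then every $\mu_l=10\lambda$ and the claim holds. Otherwise, choose $j$ with $E=E_j$. By (10), all $r_i\le5.1$ and all $|z_i|\le1.1$, so every $E_i$ is $O(\lambda)$. Also by (10), $z_{j-1}-z_{j+1}\ge0.8$, whereas $z_{l-1}-z_{l+1}\le0.2$ for $|l-j|\ge2$. For large $C$, both maxima are therefore attained only at indices with $|l-j|\le1$. At all these indices, $\mu_l=E$. ∎

**Lemma E.2 (No stationary points).** Let $\delta_0:=10^{-3}$. If $r_K\ge1/2$ at a point $x$, then $s_{\delta_0}(x)\ge1/4$ for the function $\Phi$.

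*Proof.* Let $\mathcal B$ be the open ball of radius $0.002$ about $x$. It suffices to find $u$ with $\|u\|\le1$ along which $\Phi$ decreases at rate at least $1/4$ throughout $\mathcal B$. Every Clarke subgradient on $\mathcal B$ then has inner product at most $-1/4$ with $u$.

We use two observations. First, $\Phi$ is nondecreasing in each of $r_j,M_j,\nu_j$, and it increases at rate at least $1$ in $c_j$ and in $\nu_j$. Second, let $b\in\{0,w\}$ and suppose that $v:=(b-y_j)_+$ has norm at least $0.01$ at $x$. Then $\|(b-y_j)_+\|$ decreases along $v/\|v\|$ at rate at least $1/2$ on $\mathcal B$, because $(b-y_j)_+$ stays within $\|v\|/5$ of $v$.

**Case 1: The blocks are not in order.** Suppose that one of the following holds at $x$ for some $j$:

- (i) $0.01\le r_j\le0.49$;
- (ii) $j<K$, $0.49<r_j<4$ and $r_{j+1}<0.01$;
- (iii) $r_j\ge4$.

On $\mathcal B$, we have $c_j=r_j$ in (i). In (ii), the third term of $\varphi_j$ equals $r_j$. In (iii), $\nu_j=\|(-y_j)_+\|-1$. Take $u=v/\|v\|$ in block $j$, with $b=w$ in (i) and (ii), and $b=0$ in (iii). As $u\ge0$, the two observations give a rate of at least $1/2$.

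If Case 1 fails, there is $j\le K$ such that, at $x$, we have $r_i<0.01$ for $i<j$ and $0.49<r_i<4$ for $i\ge j$. On $\mathcal B$, each $1-2c_i$ is then within $0.024$ of $\mathbf 1[i<j]$.

Let $k$ be the least index with $|z_k-\mathbf 1[k<j]|\ge0.04$ at $x$, or $k=\infty$ if there is none. Put $t:=\min\{k,j\}$. We claim that
$$E=\min\{10\lambda,E_t,\dots,E_j\}\quad\text{on }\mathcal B. \tag{11}$$

For $l>j$, we have $e_l\ge r_{l-1}>0.1$. For $l\le t-2$, we have $e_l\ge|z_{t-1}|>0.1$. By (10), these indices can be omitted.

It remains to show that $E_t\le E_{t-1}$ wherever $E_{t-1}\le10\lambda$ on $\mathcal B$. On $\mathcal B$, we have $r_{t-1}<0.05$ and $|z_i-1|<0.05$ for $i<t$. Comparing the remaining entries of $e_t$ and $e_{t-1}$ gives $(e_t-0.05)_+\le(e_{t-1}-0.05)_+$. By (10), $|z_t|\le0.1$ and $r_t\le5.1$. With $M':=\max_{i\ge t}M_i$, the first two terms of $E_t$ thus sum to at most $M'+4.1$. Those of $E_{t-1}$ sum to at least $M'+7.5$. This proves (11).

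**Case 2: $k<\infty$.** Let $u$ be the unit vector that moves $z_k$ toward $\mathbf 1[k<j]$. Then $\varphi_k$ decreases at rate $11$ on $\mathcal B$.

For $t\le l\le j$, either $l=k$ or $\mathbf 1[k<l]=\mathbf 1[k<j]$. In both cases $e_l$ does not increase along $u$. By (11), $E$ increases at rate at most $10$. So $\Phi$ decreases at rate at least $1$.

**Case 3: $k=\infty$.** On $\mathcal B$, we have $e_j<0.05$ and $E_j\le4.002\lambda+2.5<10\lambda$. Hence $E=E_j$ by (11).

Take $u=\frac12(w+v/\|v\|)$ in block $j$, where $v=(w-y_j)_+$ at $x$. Then $M_j$ decreases at rate at least $1/2$, and $r_j$ at rate at least $1/4$. So $E_j$ decreases at rate at least $1/4$, and no $\varphi_i$ increases. ∎

**Lemma E.3 (One coordinate per query).** Let $0\le t<T/2$. Suppose that, at $x$, we have $y_i=0$ for $i>j$ and $y_j$ is supported on its first $t$ entries. Then some element of $\partial\Phi(x)$ is supported on $z,y_1,\dots,y_{j-1}$ and the first $t+1$ entries of $y_j$.

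*Proof.* Near $x$, we have $r_i>1/2$ for $i\ge j$. For these $i$, the value $c_i$ is constant and the third term of $\varphi_i$ equals $10$. By (10), $E_l>10\lambda$ for $l>j$.

For $i>j$, we also have $\nu_i=0$ and $M_i<2$ near $x$. Then $r_l-2+M_i<M_l$ for every $l$, so these $M_i$ do not affect any $E_l$ with $l\le j$, and the first term of $E_j$ equals $M_j$. Thus, near $x$, $\Phi$ depends on $y_j,\dots,y_K$ only through $M_j$ and $\nu_j$.

Consider the nearby points at which the last $T-t$ entries of $y_j$ are positive and the $(t+1)$-th is strictly the smallest of them. They form an open set with $x$ in its closure. On this set, $M_j$ and $\nu_j$ do not depend on the entries beyond the $(t+1)$-th. By Rademacher's theorem, the set contains differentiability points of $\Phi$ tending to $x$. Any cluster point of their gradients is the required subgradient. ∎

*Proof of Theorem III.7.* After a translation, $x_1=0$. Consider $\Phi(U^Tx)$ in dimension $K(T+1)+KT/2$, where $U$ has orthonormal columns indexed by the coordinates of $(y_1,\dots,y_K,z)$. Its Clarke subdifferential is $U\,\partial\Phi(U^Tx)$.

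We choose $U$ while the algorithm runs. The columns for $z$ are fixed at the start. Every later column is chosen orthogonal to all earlier columns and to all queries received so far.

Divide the first $KT/2$ queries into $K$ groups of size $T/2$. On receiving the $(t+1)$-th query $x$ of group $j$, fix the column for the $(t+1)$-th entry of $y_j$. Whatever columns are chosen later, $U^Tx$ is determined and satisfies the hypothesis of Lemma E.3. So the value and a subgradient can be returned using only the fixed columns. A repeated query receives its earlier answer. At the end of group $j$, fix the remaining columns for $y_j$.

All these queries satisfy $r_K\ge1/\sqrt2$. By Lemma E.2, they have $s_{\delta_0}\ge1/4$.

Finally, apply this argument in rescaled variables to
$$F(x):=\frac{8\varepsilon\delta}{\delta_0}\,\Phi\Big(\frac{\delta_0}{\delta}U^Tx\Big).$$
The first $KT/2$ queries have $s_\delta\ge2\varepsilon$. By Lemma E.1, $F$ has convex components with Lipschitz constant $O(\varepsilon\sqrt T)$, and $F(0)-\inf F=O(\varepsilon\delta K)$.

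For a sufficiently small absolute constant $c'>0$, the choices
$$T=2\Big\lfloor\frac{c'L^2}{\varepsilon^2}\Big\rfloor,\qquad K=\min\Big\{T,\Big\lfloor\frac{c'\Delta}{\delta\varepsilon}\Big\rfloor\Big\}$$
therefore give an instance of Problem I.1 with $\rho=0$. If $c$ is small enough, then $T\ge2$, $K\ge1$, and $KT/2$ is at least the number stated in the theorem. ∎
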